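# Enforcing CBF-Safe Sets with Bounded Inputs When the Minimum-Norm Controller Is Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) is often verified with no limit on the input, and its minimum-norm safe controller can then be unbounded. This paper asks whether a finite input bound suffices once the safe set may be changed by an arbitrarily small amount. We consider smooth control-affine systems and compact safe sets with regular boundary. The only possible obstructions are *trapped points*: boundary states that cannot be steered to the interior while staying close to the set. Suppose that at every trapped point a matrix of second-order Lie brackets is nonsingular and the input vector fields are locally independent and involutive. We prove that the safe set is then a limit of sets that are controlled invariant with bounded inputs. No safety margin is assumed, and the result covers cases where no strict CBF exists. A polynomial example shows that the conclusion can fail when the matrix is singular at only two points. For controllable linear systems, we also give an explicit inner approximation whose minimum-norm controller is Lipschitz.

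## I. Introduction

A CBF guarantees that a safe input exists at every state of a set. It does not say how large that input must be. Alyaseen, Atanasov, and Cortés [1] showed that the smallest safe input can be unbounded on a compact set, even for polynomial data, and they left open how to modify such a CBF to respect input limits. Two very different situations produce this symptom. In one, large inputs are needed only in a thin layer along the boundary, and a small change of the set removes the need. In the other, no bounded input keeps typical states anywhere near the set. This paper gives a pointwise test that rules out the second situation.

*Literature Review:* We refer to [2] for background on CBFs. The work [1] locates the possible discontinuities of the min-norm controller and gives directional tests for its unboundedness. Regularity of optimization-based controllers and converse theorems are studied in [3], [4]. If a set is not controlled invariant under the given input limits, changing the function that describes it does not help [5]. The constructions in [6], [7] start from a prescribed input set and look for an invariant subset, the largest of which is the viability kernel [8]. To our knowledge, this literature does not determine when sets that are invariant under bounded inputs approach the original safe set.

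The closest results come from optimal control. On a finite horizon, the absence of abnormal extremals excludes a gap between ordinary and impulsive inputs [9]. Lie bracket conditions for steering a state into a set appear in [10]. Both approaches rely on some controllability with which to correct errors. Here the horizon is infinite and the boundary may carry abnormal trajectories along which an error can never be corrected.

We use several classical ideas. The bracket conditions of Section IV are pointwise forms of the Goh and generalized Legendre–Clebsch conditions, and treating the directly actuated states as inputs is Goh's reduction [11], [12]. Lemma A.1 is related to most rapid approach paths [13], and the distance estimate in the appendix adapts the proximal proof of weak invariance [14]. Proposition V.6 uses erosion by an ellipsoid, a standard operation in set-theoretic control [15].

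*Statement of Contributions:* All results assume smooth data and a compact safe set with regular boundary. Our main result, Theorem V.1, shows that the safe set is a limit of sets that are invariant under bounded inputs, provided its trapped points are nondegenerate. This yields a test that depends only on the normal direction of the boundary. Every such CBF passes the test for fully actuated mechanical systems, for systems with bracket-generating inputs, and for a constant-speed planar vehicle in any smooth current. Examples show that the nonsingularity assumption cannot be dropped, and that the approximating set cannot in general be required to contain the safe set or to lie inside it.

The condition is sufficient but not necessary. The invariant sets it produces need not have smooth boundaries, and the inputs need not come from a continuous feedback. For controllable linear systems, we obtain a smooth CBF and a Lipschitz feedback.

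*Notation:* Gradients are row vectors, and subscripts $y,z$ denote partial derivatives. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. Smooth means $C^\infty$. The largest eigenvalue of a symmetric matrix $Q$ is $\lambda_{\max}(Q)$.

## II. Problem Statement

Consider, on an open set $\mathcal X\subseteq\mathbb R^n$, the system
$$\dot x=f(x)+G(x)u,\qquad u\in\mathbb R^m, \tag{1}$$
where $f$ and the columns $g_1,\dots,g_m$ of $G$ are smooth. Inputs are measurable and bounded on bounded intervals. Let $h$ be smooth, with $\nabla h\ne0$ wherever $h=0$, and let $\mathcal C=\{h\ge0\}$ be compact and nonempty. Write $a=\nabla h\,f$ and $b=\nabla h\,G$.

**Definition II.1 (Control Barrier Function [1], [2]).** The function $h$ is a CBF if there is a strictly increasing $\alpha$ with $\alpha(0)=0$ such that, for every $x\in\mathcal C$, some $u$ satisfies $a(x)+b(x)u+\alpha(h(x))\ge0$.

We assume throughout that $h$ is a CBF. The proofs use only the consequence
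$$x\in\partial\mathcal C,\quad b(x)=0\quad\Longrightarrow\quad a(x)\ge0. \tag{2}$$
The min-norm controller $u^*(x)$ is the smallest input allowed by Definition II.1. For a suitable Lipschitz $\alpha$, it can be discontinuous or unbounded only at points of
$$\mathcal Z=\{x\in\partial\mathcal C: a(x)=0,\ b(x)=0\},$$
cf. [1, Section IV]. We call $h$ *strict* if $\mathcal Z=\emptyset$.

An *$M$-trajectory* is a solution of (1) with $\|u\|\le M$. A set is *$M$-invariant* if from each of its points some $M$-trajectory remains in it for all $t\ge0$. We use two facts from [8, Chapters 3 and 4].

- **(F1)** The set $\mathcal C$ is $M$-invariant if and only if $a+M\|b\|\ge0$ on $\partial\mathcal C$.
- **(F2)** For compact $\mathcal S\subset\mathcal X$, the points from which some $M$-trajectory remains in $\mathcal S$ forever form a compact $M$-invariant set.

By (F1), if $u^*$ is unbounded on $\partial\mathcal C$, then $\mathcal C$ is not $M$-invariant for any $M$. The set must therefore change. Let $\mathcal C^\epsilon=\{x:\operatorname{dist}(x,\mathcal C)\le\epsilon\}$, with $\epsilon$ always small enough that $\mathcal C^\epsilon\subset\mathcal X$.

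**Definition II.2 (Enforceable Safe Set).** The set $\mathcal C$ is *enforceable* if for every $\epsilon>0$ there are $M<\infty$ and a compact $M$-invariant set $\mathcal K$ with
$$\{h\ge\epsilon\}\subseteq\mathcal K\subseteq\mathcal C^\epsilon. \tag{3}$$

**Problem 1.** Find checkable conditions under which $\mathcal C$ is enforceable, without assuming that $u^*$ is bounded. •

In (3), one input bound must serve all states of $\{h\ge\epsilon\}$ for all time. Saturating $u^*$ does not guarantee this, because the resulting violation of the CBF condition can accumulate.

## III. Input Limits: Limitations of the State of the Art

A natural approach is to replace $h$ by a nearby strict CBF. The first example shows that none may exist.

**Example III.1 (No Strict CBF).** Let $\dot y=z^2$, $\dot z=u$, and $h=1-y^2-z^4$. Then $a=-2yz^2$ and $b=-4z^3$, so $h$ is a CBF and $\mathcal Z=\{(\pm1,0)\}$. At boundary points with $y>0$ and $z\neq0$, we have $|u^*|=y/(2|z|)$, which is unbounded. Every compact set with regular boundary has a point where $y$ is maximal, and there $b=0$ and $a\le0$. Hence this system has no strict CBF with a compact safe set. •

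The second example shows that a CBF may certify almost nothing under input limits, even when $G$ is constant.

**Example III.2 (A Safe Set That Is Not Enforceable).** For $(y_1,y_2,z)\in\mathbb R^3$, set $\psi=z^3-y_2$ and $w=z-y_2$. Consider
$$\dot y_1=-y_2+\psi^2y_1,\qquad \dot y_2=y_1+\psi^2y_2,\qquad \dot z=u,$$
$$h=1-\|y\|^2-\psi^2(1+w^2).$$
The set $\mathcal C$ is compact, and $z^2\le2$ on it. Differentiation gives
$$b=-2\psi\,\big(3z^2-zw+w^2+z^2(3w^2+zw)\big).$$
Since $3w^2+zw\ge-z^2/12$, the last factor is at least $2z^2+w^2/2$ on $\mathcal C$. Thus $b$ vanishes on $\mathcal C$ exactly where $\psi=0$. There, $\nabla h=(-2y^T,0)$ and $a=0$. So $h$ is a CBF for every $\alpha$, its zero set is regular, and $\mathcal Z=\{\|y\|=1,\ z^3=y_2\}$.

Suppose that an $M$-trajectory with $y(0)\ne0$ stays bounded for all $t\ge0$. The polar angle of $y$ is $t+\theta_0$, and $\frac{d}{dt}\log\|y\|=\psi^2$. Hence $\|y\|$ increases to some $\varrho>0$ and $\int_0^\infty\psi^2\,dt<\infty$. By the Arzelà–Ascoli theorem, a subsequence of $z(\cdot+2\pi k)$ converges to a Lipschitz function whose cube is $\varrho\sin(t+\theta_0)$. No such function exists. Therefore, for every $M$, all compact $M$-invariant sets lie in the line $\{y=0\}$. •

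By (F1), $u^*$ is unbounded in both examples, so a boundedness test cannot tell them apart. We will see that the first set is enforceable.

## IV. Trapped Points of the Safe Set

Here we identify the states at which a loss of safety margin cannot be recovered.

**Definition IV.1 (Trapped Point).** A point $\bar x\in\mathcal C$ is *$\epsilon$-trapped* if no trajectory from $\bar x$ reaches $\operatorname{int}\mathcal C$ while staying at distance less than $\epsilon$ from $\mathcal C$. It is *trapped* if it is $\epsilon$-trapped for some $\epsilon>0$.

An *input path of size $R$* is a solution of $x'=G(x)v(s)$ on $[0,1]$ with $\|v\|\le R$. Applying $u(t)=v(t/\sigma)/\sigma$ to (1) for a time $\sigma$ gives $x'=G(x)v+\sigma f(x)$ in the rescaled time. By Grönwall's inequality, this trajectory stays within $O(\sigma)$ of the input path. The estimate is uniform over paths of size $R$ in a compact subset of $\mathcal X$.

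Define the vector $c(x)\in\mathbb R^m$ and the symmetric matrix $Q(x)$ by
$$c_i=\nabla h\,[g_i,f],\qquad Q_{ij}=\tfrac12\nabla h\,\big([g_i,[g_j,f]]+[g_j,[g_i,f]]\big).$$

**Lemma IV.2 (Location of Trapped Points).** *If $\bar x$ is trapped, then $\bar x\in\mathcal Z$, $c(\bar x)=0$, and $Q(\bar x)\preceq0$. Moreover, $\nabla h(\bar x)$ annihilates every iterated bracket of $g_1,\dots,g_m$.*

*Proof.* Clearly $h(\bar x)=0$. Let $\bar x$ be $\epsilon$-trapped and let $O$ be the open ball of radius $\epsilon$ around it. A finite concatenation of input paths and forward arcs of $f$ can be approximated by trajectories. If it starts at $\bar x$ and stays in $O$, it must therefore end in $\{h\le0\}$.

By the orbit theorem [12, Chapter 5], the orbit of $\bar x$ under $g_1,\dots,g_m$ in $O$ is an immersed submanifold to which these fields and all their brackets are tangent. The restriction of $h$ to it is maximal at $\bar x$. This gives $b(\bar x)=0$ and the last claim.

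Fix $v\in\mathbb R^m$ and let $\phi_s$ be the flow of $Gv$. Following $\phi_s$, then $f$, then $\phi_{-s}$ produces the flow of the pullback $\phi_s^*f$. Hence, for small $s$ of either sign,
$$0\ge\nabla h(\bar x)(\phi_s^*f)(\bar x)=a(\bar x)+s\,v^Tc(\bar x)+\tfrac12s^2\,v^TQ(\bar x)v+O(s^3).$$
Since $a(\bar x)\ge0$ by (2), the remaining claims follow. ∎

**Definition IV.3 (Nondegenerate Trapped Point).** A trapped point $\bar x$ is *nondegenerate* if $Q(\bar x)$ is nonsingular and, near $\bar x$, the fields $g_1,\dots,g_m$ are linearly independent and span an involutive distribution.

Involutivity is automatic for single-input systems and for constant $G$. It also holds for mechanical systems, underactuated or not, whose input matrix depends only on the configuration.

Near a trapped point, it may be impossible to keep $h$ above any positive level. We keep a different reserve, namely a slow arc of fixed duration that ends one short input path away from $\mathcal C$. Given $L,R,\ell>0$, a *plan* is an $L$-trajectory $\gamma$ on $[0,2\ell]$ together with an input path of size $R$ from $\gamma(2\ell)$ to a point of $\mathcal C$, called the *target*. Let $\mathcal P$ be the set of initial points $\gamma(0)$ of plans.

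The next result says that, near a nondegenerate trapped point, a plan can be either renewed without loss or exchanged for a margin proportional to its duration.

**Proposition IV.4 (Renewal of Plans).** *Let $\epsilon>0$ and let $\bar x$ be a nondegenerate trapped point. There are an open neighborhood $U$ of $\bar x$ and $L_0,R_0>0$ with the following property. For all $L\ge L_0$ and $0<R\le R_0$ there are $\kappa,\ell_0>0$, and for each $0<\ell\le\ell_0$ there is $M$, such that the initial point of every plan with target in $U$ can be steered to*
$$\mathcal P\cup\{h\ge\kappa\ell\}$$
*by an $M$-trajectory in $\mathcal C^\epsilon$ of duration at least $2\ell$.*

The proof is in the appendix. It matters below that $\kappa$ does not depend on $\ell$.

## V. Enforceability Conditions for the Safe Set

This section addresses Problem 1.

**Theorem V.1 (Enforceability with Bounded Inputs).** *Let $h$ be a smooth CBF for the smooth system (1), with compact safe set $\mathcal C$ and $\nabla h\neq0$ on $\{h=0\}$. If every trapped point is nondegenerate, then $\mathcal C$ is enforceable.*

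*Proof.* Fix $\epsilon>0$. We choose $L,R,\ell$ so that $\mathcal P$ contains $\{h\ge\epsilon\}$ and can be revisited forever with one input bound.

Let $\mathcal T$ be the set of $\epsilon$-trapped points. Its complement in $\mathcal C$ is relatively open, by continuous dependence on initial conditions, so $\mathcal T$ is compact. Cover it by finitely many neighborhoods $U_j$ from Proposition IV.4. Choose $L$ and $R$ that are valid for all of them, with $R$ so small that input paths of size $R$ ending in $\mathcal C$ lie in $\mathcal C^{\epsilon/2}$. Let $\kappa$ be the least of the resulting constants, and set
$$V=\Big(\bigcup_jU_j\Big)\cap\{|a|<\kappa/4\}.$$
If $\mathcal T$ is empty, take $L=\kappa=1$ and $V=\emptyset$. By Lemma IV.2, $\mathcal T\subseteq V$.

The compact set $\mathcal C\setminus V$ contains no $\epsilon$-trapped point. An input that steers one of its points into $\operatorname{int}\mathcal C$ does the same for nearby points. A finite cover therefore gives a neighborhood $W$ of $\mathcal C\setminus V$, a bound $M_1$, and $\eta\in(0,\epsilon]$ such that every point of $W$ can be steered to $\{h\ge\eta\}$ by an $M_1$-trajectory in $\mathcal C^\epsilon$.

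Now choose $\ell$ so small that Proposition IV.4 applies on every $U_j$, all plans lie in $\mathcal C^\epsilon$, and zero-input trajectories of duration $2\ell$ have the following properties:

- those starting in $\{h\ge\eta\}$ stay in $\mathcal C$;
- those starting in $V\cap\mathcal C$ stay in $\{|a|\le\kappa/2\}$.

Along the latter, $h$ decreases by at most $\kappa\ell$. A zero-input trajectory that ends in $\mathcal C$, with a constant input path, is a plan. Hence
$$\{h\ge\eta\}\cup\big(V\cap\{h\ge\kappa\ell\}\big)\subseteq\mathcal P. \tag{4}$$
It follows that every point of $W\cup\{h\ge\kappa\ell\}$ either lies in $\mathcal P$ or can be steered there by an $M_1$-trajectory in $\mathcal C^\epsilon$.

Take any plan. If its target is in $V$, Proposition IV.4 steers its initial point to $\mathcal P\cup\{h\ge\kappa\ell\}$. Otherwise, follow $\gamma$ and then traverse the input path approximately in time $\sigma$. For a sufficiently small $\sigma$, independent of the plan, this stays in $\mathcal C^\epsilon$ and ends in $W$.

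In both cases we return to $\mathcal P$ within $\mathcal C^\epsilon$, after a time of at least $2\ell$, with an input bound $M$ independent of the plan. Concatenation gives an $M$-trajectory in $\mathcal C^\epsilon$ on $[0,\infty)$ from every point of $\mathcal P$. By (4), $\{h\ge\epsilon\}\subseteq\mathcal P$. Applying (F2) to $\mathcal C^\epsilon$ gives the required set $\mathcal K$. ∎

Combining the theorem with Lemma IV.2 gives a test that does not require finding the trapped points.

**Corollary V.2 (Bracket Test).** *The set $\mathcal C$ is enforceable in each of the following cases.*

*(i) Near $\mathcal Z$, the $g_i$ are independent and involutive, and no $x\in\mathcal Z$ satisfies both $c(x)=0$ and $\lambda_{\max}(Q(x))=0$.*

*(ii) At every point of $\mathcal Z$, the $g_i$, their iterated brackets, and the fields $[g_i,f]$ span $\mathbb R^n$.*

*Proof.* In case (i), Lemma IV.2 forces $Q\prec0$ at trapped points. In case (ii), it would force $\nabla h=0$, so there are no trapped points. ∎

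Case (ii) includes all fully actuated mechanical systems. Unlike [1, Theorem V.1], the test involves neither $\alpha$ nor the Hessian of $h$. It therefore applies regardless of how fast $u^*$ blows up. It is not necessary for enforceability: if $f=0$, every set is invariant and $Q=0$.

We now revisit the examples. In Example III.1, $Q=-4y$ is nonzero on $\mathcal Z$, so $\mathcal C$ is enforceable. In Example III.2, every point of $\mathcal Z$ is trapped, because $\|y\|$ cannot decrease. There $c=0$ and $Q=-36z^4$. The hypothesis of Theorem V.1 thus fails only at the two points $(\pm1,0,0)$.

**Corollary V.3 (Constant-Speed Vehicle in a Current).** *Let $w:\mathbb R^2\to\mathbb R^2$ be any smooth vector field. For the system*
$$\dot y=w(y)+(\cos z,\sin z)^T,\qquad \dot z=u,$$
*every compact, regular safe set of a smooth CBF is enforceable.*

*Proof.* On $\mathcal Z$, $\nabla h=(p,0)$ with $p\ne0$. Then $c=p(-\sin z,\cos z)^T$ and $Q=-p(\cos z,\sin z)^T$, so $c^2+Q^2=\|p\|^2>0$. ∎

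The current may be faster than the vehicle. The same proofs apply if $z$ is taken modulo $2\pi$.

The next two remarks show that both margins in (3) are needed.

**Remark V.4 ($\mathcal K$ Cannot Be Required to Contain $\mathcal C$).** In Example III.1, change the drift to $\dot y=z^2+y^2-1$. Then $h$ is a CBF with $\alpha(s)=2s$, and again $Q=-4y$ on $\mathcal Z$. The variable $\xi=y-1$ satisfies $\dot\xi\ge2\xi+z^2$. Start at $(\sqrt{1-z_0^4},z_0)$ with $z_0>0$ small. Every $M$-trajectory satisfies, at $t=z_0/M\le1$,
$$e^{-2t}\xi(t)\ge-z_0^4+e^{-2}z_0^3/(3M)>0.$$
Afterwards $\xi$ grows without bound. So no compact $M$-invariant set contains $\mathcal C$. •

**Remark V.5 ($\mathcal K$ Cannot Be Required to Lie in $\mathcal C$).** In Example III.2, add a state $v$ with $\dot v=u_2$. Replace $h$ by $h-v^2$, and replace $\psi^2$ in the dynamics by $\psi^2+1-\|y\|^2-v^2$. The result is a CBF with $\alpha(s)=2s$. On $\mathcal Z$ we have $Q_{22}=4$, so $\mathcal C$ is enforceable. However, $\frac{d}{dt}\log\|y\|\ge\psi^2$ inside $\mathcal C$. The argument of Example III.2 shows that every $M$-invariant subset of $\mathcal C$ lies in $\{y=0\}$. •

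For linear systems $\dot x=Ax+Bu$, the matrix $Q$ vanishes identically. If $(A,B)$ is controllable, a direct construction gives a stronger conclusion. By pole placement, choose $N$ and $P\succ0$ with
$$(A+BN)^TP+P(A+BN)\succeq2P.$$
Let $d$ be the signed distance to $\partial\mathcal C$ in the norm $\|x\|_P=\sqrt{x^TPx}$, positive inside $\mathcal C$. Set $k=\max_{\|\nu\|_P=1}\|N\nu\|$ and
$$\delta(M)=\max_{x\in\partial\mathcal C}\max\{0,\,-\nabla d(x)Ax-M\|\nabla d(x)B\|\}.$$

**Proposition V.6 (Explicit Modification for Controllable Linear Systems).** *We have $\delta(M)\to0$ as $M\to\infty$. For all sufficiently small $s>0$, the set $\{d\ge s\}\subset\mathcal C$ is the safe set of a smooth strict CBF with a Lipschitz min-norm controller. This set is $(M+ks)$-invariant whenever $\delta(M)\le s$.*

*Proof.* The first claim follows from (2) and Dini's theorem. For small $s$, the function $d$ is smooth near $\{d=s\}$. Each point of this level set is $x=x_0+s\nu$, where $x_0\in\partial\mathcal C$, $\|\nu\|_P=1$, and $\nabla d(x)=\nabla d(x_0)=\nu^TP$. For every $u$,
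$$\nabla d(x)\big(Ax+B(u+sN\nu)\big)\ge\nabla d(x_0)(Ax_0+Bu)+s.$$
With (F1), this proves the last claim. With (2), it shows that $\nabla d(x)B=0$ implies $\nabla d(x)Ax\ge s$.

Modify $d-s$ away from its zero set to obtain a smooth function $h_s$ with the same sign. By compactness, for a linear $\alpha$ with large slope, $\nabla h_sAx+\alpha(h_s)>0$ at all points of $\{d\ge s\}$ where $\nabla h_sB=0$. Under this condition, the min-norm controller is locally Lipschitz [1, Lemma IV.1], hence Lipschitz on the compact safe set. ∎

## VI. Conclusions

For smooth systems and compact safe sets with regular boundary, an unbounded min-norm controller is compatible with safety under bounded inputs, up to an arbitrarily small change of the set, as long as all trapped points are nondegenerate. This holds even where no safety margin can be created. Two degenerate points can be enough to leave no compact invariant set with nonempty interior under any input bound. It remains open whether independence and involutivity can be dropped at trapped points with $Q\prec0$, and whether the sets in Theorem V.1 can always be chosen with smooth boundaries.

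## Appendix

Here we prove Proposition IV.4.

**Coordinates.** By the Frobenius theorem, there are coordinates $(y,z)\in\mathbb R^{n-m}\times\mathbb R^m$ centered at $\bar x$ in which
$$\dot y=F(y,z),\qquad \dot z=F_2(y,z)+\Gamma(y,z)u,$$
with $\Gamma$ invertible. Input paths keep $y$ constant. Any Lipschitz curve $z(\cdot)$, together with the resulting $y(\cdot)$, is a trajectory. On a compact part of the chart, its input is bounded in terms of the Lipschitz constant of $z$. Condition (2) becomes
$$h=0,\quad h_z=0\quad\Longrightarrow\quad h_yF\ge0. \tag{5}$$

Let $\bar p=h_y(0)/\|h_y(0)\|$ and $H(y,p,z)=pF(y,z)$. If $\Gamma_i$ are the columns of $\Gamma$, the $y$-components of $[g_i,f]$ and $[g_j,[g_i,f]]$ are
$$F_z\Gamma_i\qquad\text{and}\qquad F_{zz}(\Gamma_i,\Gamma_j)+F_z(\Gamma_i)_z\Gamma_j.$$
By Lemma IV.2 and nondegeneracy, $c(\bar x)=0$ and $Q(\bar x)\prec0$. Hence $H_z=0$ and $H_{zz}\prec0$ at $(0,\bar p,0)$.

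**Constants.** Write $\mathcal B_i=\{\|y\|\le\rho_i,\ \|z\|\le\rho_i\}$. Choose $\rho_0>\rho_1>\rho_2>0$, $\mu\in(0,1)$, and $q_0>0$ so that the following hold.

(a) The box $\mathcal B_0$ lies in the chart and in $\mathcal C^\epsilon$. For $(y,z)\in\mathcal B_0$ and $\|p-\bar p\|\le\rho_0$, the eigenvalues of $H_{zz}$ lie in $[-\mu^{-1},-\mu]$.

(b) For $\|y\|\le\rho_1$ and $\|p-\bar p\|\le\rho_1$, the equation $H_z=0$ has a smooth solution $z=\zeta(y,p)$ with $\|\zeta\|<\rho_0$. This uses the implicit function theorem. By (a), for $\|z\|\le\rho_0$,
$$\tfrac{\mu}{2}\|z-\zeta\|^2\le H(y,p,\zeta)-H(y,p,z)\le\tfrac1{2\mu}\|z-\zeta\|^2. \tag{6}$$

(c) On $\mathcal B_2$, we have $\|h_y\|\ge q_0$, and $h_y/\|h_y\|$ is within $\rho_1/2$ of $\bar p$.

Let $L_1$ be a Lipschitz bound for $t\mapsto\zeta(y(t),p(t))$, valid whenever $\dot y=F$ and $\dot p=-pF_y$ with $\|z\|\le\rho_0$ and $(y,p)$ as in (b). It does not depend on how fast $z$ varies. Let $L_0$ bound the input of every trajectory in $\mathcal B_0$ whose $z$-component is $L_1$-Lipschitz. Set $U=\{\|y\|<\rho_2/4,\ \|z\|<\rho_2/4\}$. Choose $R_0$ so that input paths of size $R_0$ ending in $U$ stay in the chart with $\|z\|\le\rho_2/2$.

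Fix $L\ge L_0$ and $R\le R_0$. Let $L_2\ge L_1$ bound $\|\dot z\|$ along $L$-trajectories in $\mathcal B_0$. Choose $0<r\le\rho_2/4$ so that every segment in $\mathcal B_0$ with constant $y$ and length at most $r$ is an input path of size $R$. Set
$$\kappa=q_0\mu r^2/16,\qquad \Lambda=\ell^{-3}.$$
Below, $\ell$ is sufficiently small, and in particular $\Lambda\ge4L_2$. The smallness thresholds and the constants in $O(\cdot)$ depend only on the chart, $L$, and $R$. The bound $M$ is one that is valid for all trajectories in $\mathcal B_0$ with $\Lambda$-Lipschitz $z$.

**Admissible curves.** Fix a plan with target in $U$. Its arc $\gamma$ lies in $\{\|y\|\le\rho_2/2,\ \|z\|\le3\rho_2/4\}$.

For $T\in[2\ell,4\ell]$, call $z:[0,T]\to\{\|z\|\le\rho_0\}$ *admissible* if it is $\Lambda$-Lipschitz and agrees with the $z$-component of $\gamma$ on $[0,\ell]$. The associated trajectory starts at $\gamma(0)$. Admissible curves form a convex set that is compact in the uniform norm. All curves used below last at most $6\ell$, so $y$ moves by $O(\ell)$ and satisfies $\|y\|\le3\rho_2/4$.

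The first lemma shows that optimal admissible curves reach $\zeta$ exactly and then move slowly.

**Lemma A.1 (Exact Capture).** *Suppose that an admissible curve maximizes $\varphi(y(T))$ among admissible curves on $[0,T]$. Assume $\varphi$ is differentiable at $y(T)$ and its gradient there is a positive multiple of a unit vector $\nu$ with $\|\nu-\bar p\|\le\rho_1/2$. Then $z$ is $L_1$-Lipschitz on $[3\ell/2,T]$, and $z(T)=\zeta(y(T),\nu)$.*

*Proof.* Let $\dot p=-pF_y(y,z)$ with $p(T)=\nu$. Then $\|p(t)-\bar p\|\le\rho_1$, and $\zeta(t)=\zeta(y(t),p(t))$ is $L_1$-Lipschitz. For any admissible $w$, differentiating the payoff along $z+\theta(w-z)$ at $\theta=0^+$ gives
$$\int_0^TH_z(y,p,z)(w-z)\,dt\le0.$$
By concavity, $\int_0^T H(y,p,w)\,dt\le\int_0^T H(y,p,z)\,dt$, with the same $y$ and $p$ on both sides. If $w=z$ on $[0,t]$, then (6) yields
$$J(t):=\int_t^T\|z-\zeta\|^2\,ds\le\mu^{-2}\int_t^T\|w-\zeta\|^2\,ds. \tag{7}$$

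Fix $t\in[\ell,T)$ and let $E=\|z(t)-\zeta(t)\|$. If $E=0$, take $w=\zeta$ after time $t$. Otherwise, put $\Delta=2E/\Lambda$ and, for $s\ge t$, take
$$w(s)=\zeta(s)+\max\{0,\,1-(s-t)/\Delta\}\,\big(z(t)-\zeta(s)\big).$$
This curve stays in $\{\|z\|\le\rho_0\}$ by convexity, and
$$\|\dot w\|\le L_1+(E+L_1\Delta)/\Delta=2L_1+\Lambda/2\le\Lambda.$$
So $w$ is admissible. Moreover, $\|w-\zeta\|\le3E/2$ after time $t$, and $w=\zeta$ after time $t+\Delta$. With $\beta=5/(\mu^2\Lambda)$, inequality (7) gives, in both cases,
$$J(t)\le\beta E^3=\beta\,(-J'(t))^{3/2}.$$
Hence $(J^{1/3})'\le-\beta^{-2/3}/3$ while $J>0$, and $J(\ell)^{1/3}\le2\rho_0\beta^{1/3}$. Thus $J$ vanishes by time $\ell+6\rho_0\beta\le3\ell/2$. By continuity, $z=\zeta$ on $[3\ell/2,T]$. ∎

The second lemma shows that a target far from a slow part of the curve can be exchanged for a positive margin.

**Lemma A.2 (Gain from a Distant Target).** *Let an admissible curve on $[0,T]$ be $L_2$-Lipschitz on an interval $I$ of length $\ell$. Suppose that $(y^*,z^*)\in\mathcal C\cap\mathcal B_2$ satisfies $\|y^*-y(T)\|\le\ell^2$, and that $\|z^*-z(t_1)\|\ge r$ for some $t_1\in I$. Then an $M$-trajectory in $\mathcal B_0$ leads from $\gamma(0)$ to $\{h\ge\kappa\ell\}$ in a time between $2\ell$ and $6\ell$.*

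*Proof.* Let $q=h_y(y^*,z^*)$. We distinguish two cases.

Case 1: $qF(y^*,z^*)\le-2\kappa$. The set $\mathcal C\cap\mathcal B_2\cap\{h_yF\le-2\kappa\}$ is compact. By (5), each of its points has $h>0$ or $h_z\ne0$. Since $\rho_2<\rho_0$, the continuous function $\max_{\|z'\|\le\rho_0}h(y,z')$ is positive on this set. It therefore has a lower bound $\eta_1>0$ there, independent of $\ell$. After time $T$, move $z$ at speed $\Lambda$ to a maximizer for $y^*$. The final value of $h$ is at least $\eta_1-O(\ell^2)\ge\kappa\ell$.

Case 2: $qF(y^*,z^*)>-2\kappa$. Let $z_1=z(t_1)$ and $\hat z=(z_1+z^*)/2$. Strong concavity, from (a) and (c), gives
$$q\big(2F(y^*,\hat z)-F(y^*,z_1)\big)\ge qF(y^*,z^*)+q_0\mu r^2/4\ge2\kappa. \tag{8}$$
Replace the part of the curve on $I$ by a move to $\hat z$, a wait of duration $2\ell$, and a move to $z(\sup I)$. Continue along the old curve, and finish with a move to $z^*$. At speed $\Lambda$, the three moves take total time at most $6\rho_0/\Lambda\le\ell^2$.

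Along both the old and the new trajectory, $y=y^*+O(\ell)$. On $I$, the old curve satisfies $z=z_1+O(\ell)$. Comparing the two integrals of $F$, the new final value of $y$ is
$$y^*+\ell\big(2F(y^*,\hat z)-F(y^*,z_1)\big)+O(\ell^2).$$
By (8) and $h(y^*,z^*)\ge0$, the final value of $h$ is at least $2\kappa\ell-O(\ell^2)\ge\kappa\ell$. ∎

*Proof of Proposition IV.4.* If the hypotheses of Lemma A.2 hold for some admissible curve, we are done. Assume they never do. We first extend the horizon from $2\ell$ to $4\ell$ and then extract a new plan.

Let $S$ be the projection of $\mathcal C\cap\mathcal B_2$ onto the $y$-coordinates. For $T\in[2\ell,4\ell]$, define
$$D(T)=\min\{\operatorname{dist}(y(T),S): z\text{ admissible on }[0,T]\}.$$
Truncating curves, or extending them with constant $z$, shows that $D$ is Lipschitz. The given plan shows that $D(2\ell)=0$.

Suppose $T<4\ell$ and $0<D(T)\le\ell^2$. Take a minimizing curve, a nearest point $y^*\in S$, and $z^*$ with $(y^*,z^*)\in\mathcal C\cap\mathcal B_2$. Then $\|y^*\|<\rho_2$. Also $\|z^*\|<\rho_2$, since otherwise $\|z^*-z(0)\|\ge\rho_2/4\ge r$ and Lemma A.2 would apply with $I=[0,\ell]$.

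Thus $(y^*,z^*)$ is a local minimizer on $\mathcal C$ of $(y,z)\mapsto\|y-y(T)\|$. The gradient of this function there is $(\nu,0)\neq0$, where $\nu=(y^*-y(T))^T/D(T)$. So the point lies on $\partial\mathcal C$, and $(\nu,0)$ is a positive multiple of $\nabla h(y^*,z^*)$. By (5) and (c),
$$\nu F(y^*,z^*)\ge0,\qquad \|\nu-\bar p\|\le\rho_1/2.$$

The minimizing curve maximizes $-\|y(T)-y^*\|$, so Lemma A.1 gives $z(T)=\zeta(y(T),\nu)$. If $L_F$ is a Lipschitz constant of $F$ on $\mathcal B_0$, then (6) gives
$$\nu F(y(T),z(T))\ge\nu F(y(T),z^*)\ge-L_FD(T).$$
Extending the curve with constant $z$, we obtain
$$\limsup_{s\to0^+}\frac{D(T+s)-D(T)}{s}\le L_FD(T).$$
This holds whenever $0<D(T)\le\ell^2$. Since $D(2\ell)=0$, Grönwall's inequality implies $D\equiv0$.

Because $D(4\ell)=0$, there are $z^*$ with $\|z^*\|\le\rho_2$ and an admissible curve with $h(y(4\ell),z^*)\ge0$. Keep $z^*$ fixed and choose an admissible curve that maximizes $h(y(4\ell),z^*)$. Then $(y(4\ell),z^*)\in\mathcal C\cap\mathcal B_2$. By (c) and Lemma A.1, this curve is $L_1$-Lipschitz on $[2\ell,4\ell]$, so it is an $L$-trajectory there.

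Finally, $\|z^*-z(4\ell)\|<r$, since otherwise Lemma A.2 would apply with $I=[3\ell,4\ell]$. By the choice of $r$, the arc on $[2\ell,4\ell]$, followed by the segment to $(y(4\ell),z^*)$, is a plan. The arc on $[0,2\ell]$ is an $M$-trajectory in $\mathcal C^\epsilon$ from $\gamma(0)$ to the initial point of this plan. ∎
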